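\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,bbm}
\usepackage[margin=1in]{geometry}
\usepackage[square,numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbbm{1}\{#1\}}
\newcommand{\wh}{\widehat}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Exact distribution-free prediction sets\\ for classification under unknown label shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

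\begin{document}
\maketitle

\begin{abstract}
Under label shift, weighted conformal prediction has coverage at least $1-\alpha$ if the importance weights are known. When they are learned from unlabeled target data, existing guarantees are asymptotic, subtract the estimation error, or protect against a whole confidence region of weights. We construct a prediction set that needs no knowledge of the weights and has coverage \emph{equal} to $1-\alpha$, for all sample sizes and all label shifts, identifiable or not. For an invertible confusion matrix and continuous scores, it approaches the oracle weighted set at the minimax rate. If all classes occur in the target, it differs from a plug-in weighted set with probability $O(1/\ell)$, where $\ell$ is the smallest of the class counts and the unlabeled sample size. Hence that plug-in set has coverage error $O(1/\ell)$, where previous bounds were of order $\ell^{-1/2}$. Finally, we determine at every distribution the smallest expected size compatible with exact coverage, and attain it in the limit with a single exact procedure.
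\end{abstract}

\tableofcontents

\section{Introduction}

A classifier is often calibrated on one population and used on another in which the classes have different frequencies. The \emph{label shift} model~\citep{saerens,lipton} describes this situation. Given a label $y\in\calY=\{1,\dots,K\}$, the features $X\in\calX$ have the same law $P_y$ in both populations, while the class proportions change from $p$ on the \emph{source} to $q$ on the \emph{target}. We observe labeled source data and unlabeled target data, and want a small set of labels that contains the label of a new target point with probability $1-\alpha$.

Two solutions are given by \citet{pr}. The first adapts weighted conformal prediction~\citep{tibs}. Their Theorem~2 states that it has coverage at least $1-\alpha$ when the importance weights $w(y)=q_y/p_y$ are known, and their Corollary~1 gives an asymptotic version for consistent estimates, under a no-jump condition. The second is label-conditional conformal prediction~\citep{vovk,sadinle}. It needs no weights, but it gives every class the same error rate, and its sets can remain far larger than necessary however much data is collected.

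Later work quantified the effect of estimating the weights. \citet{lei} bound the loss of coverage by the $L^1$ error of the weights under covariate shift, and \citet{plassier} prove a label shift counterpart. Such bounds decay like the inverse square root of the sample size. \citet{si} obtain training-conditional guarantees by propagating confidence intervals through the inversion of the confusion matrix. Closest to our goal, \citet{li} build a tighter confidence region for $w$ and take the union of the weighted conformal sets over it. Their coverage is at least $1-\alpha$ minus the failure probability of the region, and the set is enlarged to accommodate every weight vector in the region. If $q$ is known and only $p$ is estimated, the loss is of the order of the reciprocal class counts~\citep{group,macro}. Under unknown \emph{covariate} shift, doubly robust methods have second-order coverage bias~\citep{yang}, but informative sets with finite-sample validity are in general impossible~\citep{qiu}.

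Here we remove the hypothesis of known weights from Theorem~2 of \citet{pr} and strengthen its conclusion to an equality, by changing the set only slightly. Our set has coverage exactly $1-\alpha$ with no assumption besides label shift (Theorem~\ref{thm:exact}). When the confusion matrix is invertible, it converges to the oracle weighted set at a rate that is optimal for fixed $K$ and $\alpha$ (Theorems~\ref{thm:close} and~\ref{thm:lower}). Its disagreement with the plug-in weighted set and its excess size over the oracle are of second order, under the conditions of Section~\ref{sec:compare}. Section~\ref{sec:smallest} then drops both the fixed score and identifiability, and finds the smallest size that exact procedures can achieve (Theorem~\ref{thm:smallest}). Exact coverage alone is available from randomized label-conditional sets, and convergence to the oracle alone is available from plug-in weights. To our knowledge, no earlier procedure has both.

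Several ingredients are borrowed. We estimate $q$ by Black Box Shift Estimation (BBSE)~\citep{lipton}. Expressing a target expectation through a function of $X$ with prescribed class-conditional means is standard in semiparametric work on label shift~\citep{flexible}. Comparing p-values with thresholds learned independently of them is the idea of cross-weighting in multiple testing~\citep{ihw}. Our slowly varying bound on the effect of changing one observation is in the spirit of smooth sensitivity~\citep{nissim}.

\section{Conformal classification}

Let $K\ge2$, $\alpha\in(0,1)$ and $\beta:=\min\{\alpha,1-\alpha\}$. The target features have law $P_0:=\sum_y q_yP_y$. We observe calibration data $\{(X_i,Y_i)\}_{i=1}^n$ with $X_i\sim P_{Y_i}$, and unlabeled points $X'_1,\dots,X'_m\sim P_0$. The test point has $Y_{n+1}\sim q$ and $X_{n+1}\sim P_{Y_{n+1}}$. Different observations are independent. We condition on the calibration labels throughout, so the source proportions play no role. Put
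\[
\calI_y:=\{i\le n:Y_i=y\},\qquad N_y:=|\calI_y|,\qquad \ell:=\min\{N_1,\dots,N_K,m\}.
\]

\begin{definition}[Exactness]
A possibly randomized procedure $\calF$, built from the calibration and unlabeled data, is \emph{exact} if $\Prob(Y_{n+1}\in\calF(X_{n+1}))=1-\alpha$ for all $P_1,\dots,P_K$ and all $q$ in the probability simplex $\Delta_K$.
\end{definition}

In this section a score $r:\calX\times\calY\to[0,1]$ and a predictor $f:\calX\to\Delta_K$ are fixed, for instance by training on separate data. Both are arbitrary measurable functions. Randomized scores, such as the one of \citet{romano} used in~\citep{pr}, are included by appending the auxiliary uniform variable to $X$. We write $r_i:=r(X_i,Y_i)$, and $\nu g:=\int g\,d\nu$ for a measure $\nu$.

\subsection{Weighted and label-conditional conformal}

For weights $\omega:\calY\to(0,\infty)$, the set of \citet{pr} is, after unwinding the quantile in its definition,
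\begin{equation}\label{eq:weighted}
\calF^{(\omega)}(x)=\Big\{y:\ \sum_{i=1}^n\omega(Y_i)\big(\ind{r_i\ge r(x,y)}-\alpha\big)+(1-\alpha)\,\omega(y)>0\Big\}.
\end{equation}
Let $\calF_t(x):=\{y:r(x,y)\le t\}$, and let $\tau^\star$ be the $(1-\alpha)$-quantile of $r(X_{n+1},Y_{n+1})$. We call $\calF_{\tau^\star}$ the \emph{oracle} set. It is the population version of~\eqref{eq:weighted} with the true weights.

The label-conditional approach uses the p-values~\citep{vovk}
\[
\pi_y(x):=\frac{|\{i\in\calI_y:r_i>r(x,y)\}|+V\big(1+|\{i\in\calI_y:r_i=r(x,y)\}|\big)}{N_y+1},
\]
where $V\sim\mathrm{Unif}[0,1]$ is independent of everything else. The set $\{y:\pi_y(x)>\alpha\}$ is exact, but a toy example shows how large it can be. Let $X=Y$ with probability $1/2$, and let $X$ be uniform on $\calY$ otherwise. If $q_1\ge1-\alpha$, the singleton $\{1\}$ has the required coverage. Now take any procedure that covers each class with probability at least $1-\alpha$, and let $u_y$ be the probability that it includes $y$ at a uniform input. Then $1-\alpha\le1/2+u_y/2$, so its expected size on the target is at least $\sum_yu_y/2\ge K(1/2-\alpha)$.

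\subsection{Exact label-shifted conformal}\label{sec:construction}

We keep the p-values $\pi_y$ and give each class its own level. The levels must average to $\alpha$ under the unknown $q$, but they only need to do so in expectation. This is possible because, for every vector $h\in\Real^K$,
\begin{equation}\label{eq:identity}
\sum_{y}q_y\,\langle h,\,P_yf-P_0f\rangle=0,
\end{equation}
and each inner product has an unbiased estimator that does not involve $q$. Two difficulties remain. We must learn $h$ from the same data, so that the levels match the class-wise error rates of the weighted set. We must also keep the levels in $[0,1]$ on every dataset, since clipping them would introduce bias.

Assume $\ell\ge2$ and put $\delta:=1/\ell$. For a $K\times K$ matrix $C$, let $\sigma(C):=\min_{\|z\|_1=1}\|Cz\|_1$. We define $h(\nu)$ in three steps for any tuple $\nu=(\nu_0,\nu_1,\dots,\nu_K)$ of finitely supported distributions on $\calX$, thought of as estimates of $(P_0,P_1,\dots,P_K)$.

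\paragraph{Class proportions.} Let $C$ be the confusion matrix with columns $\nu_1f,\dots,\nu_Kf$, and suppose first that $\sigma:=\sigma(C)>0$. We use BBSE with a small floor:
\[
b:=C^{-1}\nu_0f,\qquad \eta:=\frac1\sigma\sqrt{\frac{\delta}{K}},\qquad v_y:=\max\{b_y,\eta\},\qquad v_{\min}:=\min_yv_y .
\]

\paragraph{Class-wise error rates.} For $\theta\in[0,1]$ let $\psi_{t,\theta}(z):=\ind{z>t}+\theta\,\ind{z=t}$, and abbreviate $\nu_y\psi:=\int\psi(r(x,y))\,d\nu_y(x)$. Mix the laws of $r(\cdot,y)$ under $\nu_y$ with weights proportional to $v_y$, and let $\tau$ be the $(1-\alpha)$-quantile of the mixture. The mixture has an atom at $\tau$, so there is a unique $\theta$ for which
\begin{equation}\label{eq:alloc}
a_y:=\nu_y\psi_{\tau,\theta}\qquad\text{satisfies}\qquad\sum_yv_y(a_y-\alpha)=0 .
\end{equation}

\paragraph{Shrinkage.} Finally, set
\begin{equation}\label{eq:h}
e:=\|v-b\|_1,\quad \rho:=\frac{\delta}{\sigma^2v_{\min}},\quad s:=\min\Big\{1,\frac{2e+100\rho}{\beta}\Big\},\quad h:=(1-s)\,C^{-\top}(a-\alpha\mathbf 1).
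\end{equation}
If $\sigma=0$, set $s=1$, $h=0$, $\tau=1$, $a=\alpha\mathbf 1$ and $v=\mathbf 1/K$.

\medskip
Let $\wh\nu$ consist of the empirical distributions of the unlabeled sample and of the $K$ calibration classes. Hats denote quantities computed from $\wh\nu$. Given a test input $X_{n+1}=x$ and a candidate label $y$, form the tuple $\nu^{y,i,j}$ as follows: add $X_{n+1}$ to class $y$, delete $X_i$ from that class, where $i\in\calI_y\cup\{n+1\}$, and delete $X'_j$ from the unlabeled sample. Our levels and prediction set are
\begin{align}
\alpha_y(x)&:=\alpha+\frac1{(N_y+1)m}\sum_{i\in\calI_y\cup\{n+1\}}\sum_{j=1}^m\big\langle h(\nu^{y,i,j}),\,f(X_i)-f(X'_j)\big\rangle,\label{eq:level}\\
\wh\calF(x)&:=\{y\in\calY:\pi_y(x)>\alpha_y(x)\}.\nonumber
\end{align}
If $\ell\le1$, we take $\alpha_y\equiv\alpha$. The shrinkage in~\eqref{eq:h} leaves enough room for the perturbations in~\eqref{eq:level}.

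\begin{proposition}\label{prop:levels}
For every dataset with $\ell\ge2$, every $x$ and every $y$,
\[
\big|\alpha_y(x)-\wh s\alpha-(1-\wh s)\wh a_y\big|\le\beta\wh s .
\]
In particular, $\alpha_y(x)\in[0,1]$ and $|\alpha_y(x)-\wh a_y|\le\wh s$.
\end{proposition}

With the levels inside $[0,1]$, identity~\eqref{eq:identity} yields our main result.

\begin{theorem}\label{thm:exact}
For all $\alpha\in(0,1)$, all $N_1,\dots,N_K,m\ge0$, all $r$ and $f$, and all $P_1,\dots,P_K$ and $q$,
\[
\Prob\big(Y_{n+1}\in\wh\calF(X_{n+1})\big)=1-\alpha .
\]
\end{theorem}

Both statements are proved in Appendix~\ref{app:conformal}. Adding one point to class $y$ and deleting one restores the original class counts. The law of $\nu^{y,i,j}$ given $Y_{n+1}=y$ is therefore the same for every $y$, which is what allows us to use~\eqref{eq:identity}. The theorem permits tied scores, a singular confusion matrix, and target classes that are missing from the source. Replacing $V$ by $1$ removes the randomization of the p-values and leaves coverage at least $1-\alpha$.

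\subsection{Comparison with weighted conformal}\label{sec:compare}

Assumptions enter only when we ask how small the set is. Let $\sigma_P:=\sigma([P_1f,\dots,P_Kf])$ and $q_{\min}:=\min_yq_y$. Let $\wh w(y):=n\wh v_y/N_y$, which is the floored BBSE estimate of $w$ computed on the calibration sample itself. We write $\sd$ for the symmetric difference.

\begin{theorem}\label{thm:close}
Suppose that $\ell\ge2$, that $\sigma_P>0$, and that $r(X,y)$ has a continuous distribution under $P_y$ for each $y$. There is an absolute constant $c$ such that, for every $q\in\Delta_K$,
\begin{equation}\label{eq:oracle}
\Prob\big(Y_{n+1}\in\wh\calF(X_{n+1})\sd\calF_{\tau^\star}(X_{n+1})\big)\le\frac{c}{\beta\sigma_P}\sqrt{\frac K\ell}.
\end{equation}
If $q_{\min}>0$, then also
\begin{equation}\label{eq:plugin}
\Prob\big(Y_{n+1}\in\wh\calF(X_{n+1})\sd\calF^{(\wh w)}(X_{n+1})\big)\le\frac{c}{\beta\sigma_P^2\,q_{\min}\,\ell}+c\,4^K\exp\Big(-\frac{\ell\sigma_P^2q_{\min}^2}{128}\Big).
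\end{equation}
\end{theorem}

All results of this subsection are proved in Appendix~\ref{app:conformal}. By~\eqref{eq:plugin}, the change that makes the plug-in set exact is of smaller order than the error in its weights. Together with Theorem~\ref{thm:exact}, this gives a new guarantee for the plug-in set itself.

\begin{corollary}\label{cor:plugin}
Under the assumptions of Theorem~\ref{thm:close} with $q_{\min}>0$, the coverage of $\calF^{(\wh w)}$ differs from $1-\alpha$ by at most the right-hand side of~\eqref{eq:plugin}.
\end{corollary}

For this estimator, the corollary replaces the limit statement of~\citep[Corollary~1]{pr}, and square-root bounds of the kind in~\citep{lei,plassier}, by a two-sided $O(1/\ell)$ bound. No score densities are needed. If densities exist near the threshold, the cost in size is of second order too. Write
\[
S_y(t):=P_y(r(X,y)\ge t),\qquad S:=\sum_yq_yS_y,\qquad G_y(t):=P_0(r(X,y)\le t).
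\]

\begin{corollary}\label{cor:size}
Fix distributions that satisfy the assumptions of Theorem~\ref{thm:close} with $q_{\min}>0$. Suppose that in a neighborhood of $\tau^\star$ all $S_y$ and $G_y$ are twice continuously differentiable and $S_y'<0$. Then, as $\ell\to\infty$,
\[
\E|\wh\calF(X_{n+1})|=\E|\calF_{\tau^\star}(X_{n+1})|+O(1/\ell).
\]
\end{corollary}

The dependence of~\eqref{eq:oracle} on $\sigma_P$ and $\ell$ cannot be improved, even for two classes and even by procedures with no coverage guarantee.

\begin{theorem}\label{thm:lower}
Let $K=2$. There are $\calX$, $r$, $f$ and a constant $c_\alpha>0$, depending only on $\alpha$, with the following property. For all $\sigma\in(0,1/3]$, all $N_1,N_2,m\ge1$ and every procedure $\calF$, some label shift model with continuous scores, $\sigma_P\ge\sigma$ and $q_{\min}\ge1/4$ satisfies
\[
\Prob\big(Y_{n+1}\in\calF(X_{n+1})\sd\calF_{\tau^\star}(X_{n+1})\big)\ge c_\alpha\min\Big\{1,\frac1{\sigma\sqrt\ell}\Big\}.
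\]
\end{theorem}

\section{Smallest exact prediction sets}\label{sec:smallest}

The benchmark $\calF_{\tau^\star}$ depends on the chosen score, and Theorem~\ref{thm:close} requires $f$ to identify $q$. We now drop both restrictions. Describe a randomized set by functions $\phi=(\phi_y)_{y\in\calY}$, where $\phi_y(x)\in[0,1]$ is the probability of excluding $y$ at $x$. Its expected size on the target is $L(\phi):=\sum_yP_0(1-\phi_y)$.

\begin{definition}[Balance]
We call $\phi$ \emph{balanced} if $\sum_yz_y\,P_y\phi_y=\alpha$ for every $z\in\Real^K$ with $\sum_yz_yP_y=P_0$. Let $L^\star$ be the infimum of $L(\phi)$ over balanced $\phi$.
\end{definition}

A balanced set has the right error rate under every explanation of the unlabeled data as a mixture of the classes, including explanations with negative proportions. The constant $\phi\equiv\alpha$ is always balanced.

\begin{theorem}\label{thm:smallest}
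Let $\calX$ be a standard Borel space.
\begin{enumerate}
\item[(a)] Every exact procedure $\calF$ satisfies $\E|\calF(X_{n+1})|\ge L^\star$, at all sample sizes and for all $P_1,\dots,P_K,q$.
\item[(b)] There is a procedure $\calF^\circ$, exact at all sample sizes, such that $\E|\calF^\circ(X_{n+1})|\to L^\star$ as $\ell\to\infty$ for all $P_1,\dots,P_K,q$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:smallest} contains the proof. In part (b), a stopped martingale takes the place of the leave-one-out average. If $P_1,\dots,P_K$ are linearly independent, then $z=q$ is the only vector in the definition. In that case $L^\star$ is the smallest size of any randomized set with coverage $1-\alpha$ on the target, the benchmark of least ambiguous classification~\citep{sadinle}. An exact distribution-free procedure then does as well in the limit as one that knows the whole target distribution. At the other extreme, if all $P_y$ coincide, balance forces error rate $\alpha$ in every class and $L^\star=K(1-\alpha)$.

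\section{Discussion}

Finite-sample coverage under label shift does not require the importance weights, or a confidence region for them. In our construction, unlabeled data move error probability between the classes, and identity~\eqref{eq:identity} conserves the expected total. A poor estimate of the weights can make the set larger, but it cannot change the coverage.

The guarantee is marginal over the calibration and unlabeled features, so it does not replace training-conditional guarantees such as those of~\citep{si}. We have not shown that the dependence of Theorem~\ref{thm:close} on $K$, $\alpha$ and $q_{\min}$ is sharp, and Theorem~\ref{thm:smallest}(b) comes without a rate. The constants in~\eqref{eq:h} were chosen to keep the proof short. With them, $\wh\calF$ departs from the label-conditional set only when $\ell$ exceeds roughly $100/(\beta\wh\sigma^2\wh v_{\min})$. Sharper sensitivity bounds and an empirical study are left for future work.

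\appendix

\section{Importance weights estimation}\label{app:weights}

This appendix proves a deterministic and a probabilistic bound for the quantities of Section~\ref{sec:construction}. We use the following facts about a matrix $C$ with columns in $\Delta_K$. First, $\sigma(C)\le1$, and $|\sigma(C)-\sigma(C')|$ is at most the largest $\ell_1$ norm of a column of $C-C'$. Second, if $\sigma=\sigma(C)>0$, then
\[
\|C^{-1}z\|_1\le\|z\|_1/\sigma,\qquad\|C^{-\top}z\|_\infty\le\|z\|_\infty/\sigma .
\]
Third, $\mathbf 1^\top C=\mathbf 1^\top$ gives $\sum_yb_y=1$, so $\|v\|_1=1+e$. We also use that any two of the functions $\psi_{t,\theta}$ are pointwise ordered.

Call two tuples \emph{neighbors} if $|\nu_k(A)-\nu'_k(A)|\le\delta$ for all sets $A$ and all $k=0,\dots,K$. Each $\nu^{y,i,j}$ is a neighbor of $\wh\nu$.

\begin{lemma}[Stability]\label{lem:stable}
Let $\nu,\nu'$ be neighbors, and let primes denote quantities computed from $\nu'$. Then
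\[
\delta\|h\|_\infty\le\frac{\beta s}{100},\qquad s'\le1.05\,s,\qquad\|h-h'\|_\infty\le\frac\beta5\min\{s,s'\}.
\]
\end{lemma}

\begin{proof}
For the third claim we may assume $s\le s'$, by symmetry. All three claims are then trivial if $s=1$, so let $s<1$. By~\eqref{eq:h}, $e\le1/4$ and $\rho\le\beta s/100\le1/200$. Hence $\|v\|_1\le5/4$, $\|b\|_1\le3/2$ and $v_{\min}\le5/(4K)\le5/8$. Put $\lambda:=\rho\sigma$ and $\varepsilon:=\delta/\sigma$, so that
\[
\delta\le\varepsilon=\lambda v_{\min}\le\tfrac58\lambda,\qquad\lambda\le\rho\le\tfrac1{200}.
\]
Let $u:=C^{-\top}(a-\alpha\mathbf 1)$. Then $\|u\|_\infty\le1/\sigma$, so $\delta\|h\|_\infty\le\varepsilon\le\rho$. This is the first claim.

\emph{Proportions.} The columns of $C'-C$ and the vector $\nu_0'f-\nu_0f$ have $\ell_1$ norm at most $2\delta$. Thus $|\sigma'-\sigma|\le2\delta$, and $\sigma'\ge(1-2\varepsilon)\sigma\ge0.99\sigma$. From $C'(b'-b)=\nu_0'f-\nu_0f-(C'-C)b$ we get $\|b'-b\|_1\le5\delta/\sigma'\le5.1\varepsilon$. Since $K\delta/\sigma^2=K\rho v_{\min}\le1/160$,
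\[
K|\eta'-\eta|=\frac{\sqrt{K\delta}}{\sigma}\cdot\frac{|\sigma'-\sigma|}{\sigma'}\le0.2\varepsilon .
\]
Consequently,
\begin{equation}\label{eq:v}
\|v'-v\|_1\le6\varepsilon,\qquad|e'-e|\le6\varepsilon,\qquad v'_{\min}\ge(1-6\lambda)v_{\min}.
\end{equation}

\emph{Error rates.} Let $\psi$ and $\psi'$ be the functions in~\eqref{eq:alloc} for the two tuples. Using~\eqref{eq:alloc} for both,
\[
\sum_kv_k(\nu_k\psi'-\nu_k\psi)=\sum_kv_k(\nu_k\psi'-\nu'_k\psi')+\sum_k(v_k-v'_k)(a'_k-\alpha).
\]
The right side has absolute value at most $\frac54\delta+6\varepsilon\le7.25\varepsilon$. The terms on the left share a sign, because $\psi$ and $\psi'$ are ordered. Hence $|\nu_y\psi'-a_y|\le7.25\varepsilon/v_y$ for each $y$, and $\|a'-a\|_\infty\le\delta+7.25\lambda\le8\lambda$. Now $C'^\top(u'-u)=a'-a-(C'-C)^\top u$ gives
\begin{equation}\label{eq:u}
\|u'-u\|_\infty\le\frac{8\lambda+2\varepsilon}{0.99\sigma}\le10\rho .
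\end{equation}

\emph{Shrinkage.} By~\eqref{eq:v},
\[
\rho'/\rho\le(1-2\varepsilon)^{-2}(1-6\lambda)^{-1}\le(1-8.5\lambda)^{-1}\le1+9\lambda .
\]
As $100\rho\le\beta$, this gives $100(\rho'-\rho)/\beta\le9\lambda$. Next, suppose $e'>e$. Then the floor is active for $\nu'$, so $v'_{\min}=\eta'$ and $\rho'=K\eta'$. It follows that $v_{\min}\le\rho'/(0.97K)\le\rho$, and therefore
\[
2(e'-e)/\beta\le12\lambda v_{\min}/\beta\le12\lambda\rho/\beta\le\lambda .
\]
The bound $2(e'-e)/\beta\le\lambda$ is trivial if $e'\le e$. In both cases $s'-s\le10\lambda\le s/20$, which is the second claim. Finally, if $s\le s'$, then $h-h'=(s'-s)u+(1-s')(u-u')$. By~\eqref{eq:u} its norm is at most $10\lambda/\sigma+10\rho=20\rho\le\beta s/5$.
\end{proof}

Let $\wh S_y(t):=N_y^{-1}\sum_{i\in\calI_y}\ind{r_i\ge t}$ and $D_y:=\sup_t|\wh S_y(t)-S_y(t)|$.

\begin{lemma}[Estimation error]\label{lem:error}
Under the assumptions of Theorem~\ref{thm:close}, put $\gamma:=\sqrt{K\delta}/\sigma_P$. Then
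\[
\E\,\wh s\le220\gamma/\beta,\qquad\E\big(S(\wh\tau)-\alpha\big)^2\le(19\gamma)^2 .
\]
If $q_{\min}>0$, then also $\E\,\wh s\le804\,\delta/(\beta\sigma_P^2q_{\min})+4^K\exp(-\ell\sigma_P^2q_{\min}^2/128)$.
\end{lemma}

\begin{proof}
Let $\xi:=\sigma_P^{-1}\max_{0\le k\le K}\|\wh\nu_kf-P_kf\|_1$. Apply Hoeffding's inequality to the inner product of $f$ with each of the $2^K$ sign vectors, in each of the $K+1\le2^K$ samples. This gives
\begin{equation}\label{eq:tail}
\Prob(\xi>t)\le4^K\exp(-\ell\sigma_P^2t^2/2).
\end{equation}
Integrating, $\E\xi^2\le2(K\ln4+1)\delta/\sigma_P^2\le4\gamma^2$.

Suppose $\xi\le1/2$. Then $\wh\sigma\ge\sigma_P/2$. Since $\wh C(\wh b-q)=(\wh\nu_0f-P_0f)-\sum_yq_y(\wh\nu_yf-P_yf)$, we have $\|\wh b-q\|_1\le4\xi$. Therefore
\[
\wh\rho\le K\wh\eta\le2\gamma,\qquad\wh e=\sum_y(\wh\eta-\wh b_y)_+\le2\gamma+4\xi,\qquad\|\wh v-q\|_1\le2\gamma+8\xi .
\]
By continuity of $S_y$, we have $|\wh a_y-S_y(\wh\tau)|\le D_y$. By~\eqref{eq:alloc}, $|\sum_yq_y(\wh a_y-\alpha)|\le\|\wh v-q\|_1$. We conclude that
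\[
\wh s\le(204\gamma+8\xi)/\beta,\qquad|S(\wh\tau)-\alpha|\le\sum_yq_yD_y+2\gamma+8\xi .
\]
Both inequalities are trivial when $\xi>1/2$. The first two claims follow from $\E\xi^2\le4\gamma^2$ and $\E D_y^2\le\delta\le\gamma^2$ (Appendix~\ref{app:aux}).

If $\xi\le q_{\min}/8$, then $\wh b_y\ge q_{\min}/2$ for all $y$. Thus
\[
\wh\rho\le\frac{8\delta}{\sigma_P^2q_{\min}},\qquad\wh e\le K\Big(\wh\eta-\frac{q_{\min}}2\Big)_+\le\frac{K\wh\eta^2}{2q_{\min}}\le\frac{2\delta}{\sigma_P^2q_{\min}} .
\]
On the complementary event use $\wh s\le1$ and~\eqref{eq:tail}. This proves the last claim.
\end{proof}

\section{Conformal classification}\label{app:conformal}

\subsection{Proofs of exact coverage}

\begin{proof}[Proof of Proposition~\ref{prop:levels}]
We have $\|f(X_i)-f(X'_j)\|_1\le2$. By Lemma~\ref{lem:stable}, replacing every $h(\nu^{y,i,j})$ in~\eqref{eq:level} by $\wh h$ changes the level by at most $2\beta\wh s/5$. The average of $f(X_i)$ over $\calI_y\cup\{n+1\}$ is within $2\delta$ of $\wh\nu_yf$ in $\ell_1$. Replacing it by $\wh\nu_yf$ changes the level by at most a further $2\delta\|\wh h\|_\infty\le\beta\wh s/50$. Hence
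\[
\big|\alpha_y(x)-\alpha-\langle\wh h,\wh\nu_yf-\wh\nu_0f\rangle\big|\le\beta\wh s/2 .
\]
If $\wh s=1$, then $\wh h=0$ and the main claim follows. Otherwise~\eqref{eq:alloc} and~\eqref{eq:h} give
\[
\langle\wh h,\wh\nu_yf\rangle=(1-\wh s)(\wh a_y-\alpha),\qquad
|\langle\wh h,\wh\nu_0f\rangle|=(1-\wh s)\,|\langle\wh a-\alpha\mathbf 1,\wh b-\wh v\rangle|\le\wh e\le\beta\wh s/2,
\]
and it follows again. For the two consequences, note that $\wh s\alpha+(1-\wh s)\wh a_y\in[\beta\wh s,1-\beta\wh s]$ and $|\alpha-\wh a_y|\le1-\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $\Prob_y$ and $\E_y$ for probability and expectation when $Y_{n+1}=y$ and $X_{n+1}\sim P_y$. Let $\calG_y$ be generated by the multiset $\{X_i:i\in\calI_y\cup\{n+1\}\}$, the calibration points of the other classes, and the unlabeled sample. The level $\alpha_y(X_{n+1})$ is symmetric in the points of this multiset, so it is $\calG_y$-measurable. It lies in $[0,1]$ by Proposition~\ref{prop:levels}. Lemma~\ref{lem:uniform} therefore gives
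\[
\Prob_y\big(y\notin\wh\calF(X_{n+1})\big)=\E_y\,\alpha_y(X_{n+1}).
\]
This settles the case $\ell\le1$.

Let $\ell\ge2$. Under $\Prob_y$, the tuple $\nu^{y,i,j}$ is built from $N_k$ draws from $P_k$ for each $k\in\calY$ and $m-1$ draws from $P_0$, all independent. Its law does not depend on $(y,i,j)$. Neither does $\bar h:=\E_y\,h(\nu^{y,i,j})$, which exists because $h$ is bounded by Lemma~\ref{lem:stable}. The deleted points $X_i\sim P_y$ and $X'_j\sim P_0$ are independent of $\nu^{y,i,j}$. Hence
\[
\E_y\,\alpha_y(X_{n+1})=\alpha+\langle\bar h,P_yf-P_0f\rangle .
\]
Multiply by $q_y$, sum over $y$, and apply~\eqref{eq:identity}.
\end{proof}

\subsection{Proofs of the comparisons}

\begin{proof}[Proof of Theorem~\ref{thm:close} and Corollary~\ref{cor:plugin}]
Define the random band $B_y:=\{t\in[0,1]:|\wh S_y(t)-\wh a_y|\le\wh s+\delta\}$, and let $R:=r(X_{n+1},y)$. We first show that, almost surely on $\{R\notin B_y\}$, the sets $\wh\calF$, $\calF^{(\wh w)}$ and $\calF_{\wh\tau}$ agree about $y$.

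On this event $\wh s<1$. Whatever the test label, $R$ almost surely differs from all class-$y$ calibration scores, so $|\pi_y(X_{n+1})-\wh S_y(R)|\le\delta$. By~\eqref{eq:weighted} and~\eqref{eq:alloc}, the set $\calF^{(\wh w)}$ includes $y$ exactly when
\begin{equation}\label{eq:include}
\sum_k\wh v_k\big(\wh S_k(R)-\wh a_k\big)+(1-\alpha)\wh v_y/N_y>0 .
\end{equation}
The terms of the sum share a sign, because $\wh S_k(R)=\wh\nu_k\psi_{R,1}$. There are two cases.
\begin{itemize}
\item If $\wh S_y(R)>\wh a_y+\wh s+\delta$, then~\eqref{eq:include} holds and $R\le\wh\tau$. Also $\pi_y>\alpha_y$ at $X_{n+1}$, by Proposition~\ref{prop:levels}. All three sets include $y$.
\item If $\wh S_y(R)<\wh a_y-\wh s-\delta$, then the sum is below $-\wh v_y\delta$, so~\eqref{eq:include} fails. Also $R>\wh\tau$ and $\pi_y<\alpha_y$. All three sets exclude $y$.
\end{itemize}

Next we bound the probability of the band. We have $\delta\le\wh s/2$: either $\wh s=1$ and $\ell\ge2$, or $\delta\le\wh\rho\le\wh s/200$. So $R\in B_y$ implies, almost surely,
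\[
|\pi_y(X_{n+1})-\alpha_y(X_{n+1})|\le2\wh s+2\delta\le3\wh s .
\]
Let $\underline s$ be the minimum of $s$ over the $N_y+1$ tuples obtained by adding $X_{n+1}$ to class $y$ and deleting one point of that class. These tuples are neighbors of $\wh\nu$, and $\wh\nu$ is one of them. By Lemma~\ref{lem:stable}, $\underline s\le\wh s\le1.05\,\underline s$. Both $\underline s$ and $\alpha_y(X_{n+1})$ are $\calG_y$-measurable, so Lemma~\ref{lem:uniform} yields
\begin{equation}\label{eq:band}
\Prob_y(R\in B_y)\le6.3\,\E_y\,\underline s\le7\,\E\,\wh s .
\end{equation}

Averaging~\eqref{eq:band} over $y\sim q$ and applying Lemma~\ref{lem:error} proves~\eqref{eq:plugin}. Corollary~\ref{cor:plugin} then follows from Theorem~\ref{thm:exact}. Finally, $\calF_{\wh\tau}$ and $\calF_{\tau^\star}$ disagree about $Y_{n+1}$ with probability $\E|S(\wh\tau)-\alpha|\le19\gamma$. Adding $7\,\E\,\wh s\le1540\gamma/\beta$ proves~\eqref{eq:oracle}.
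\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Constants here may depend on the distributions and on $\alpha$. Let $J$ be an open interval around $\tau^\star$ whose closure lies in the neighborhood of the statement. For $t\in B_y$,
\[
|S_y(t)-S_y(\wh\tau)|\le2D_y+\wh s+\delta .
\]
By Lemma~\ref{lem:error}, the bound $\E D_y^2\le\delta$ and Markov's inequality, each of $|S(\wh\tau)-\alpha|$, $D_y$ and $\wh s$ exceeds any fixed positive number with probability $O(\delta)$. The functions $S$ and $S_y$ are monotone, and strictly so on $J$. Hence $B_y\subseteq J$ with probability $1-O(\delta)$.

On $J$ we have $G_y'\le M|S_y'|$ for some constant $M$. The band is independent of the test point, so~\eqref{eq:band} gives
\[
\Prob\big(r(X_{n+1},y)\in B_y\big)\le O(\delta)+M\,\Prob_y\big(r(X_{n+1},y)\in B_y\big)=O(\delta).
\]
Thus $\E|\wh\calF(X_{n+1})\sd\calF_{\wh\tau}(X_{n+1})|=O(\delta)$. With $G:=\sum_yG_y$, this and Theorem~\ref{thm:exact} imply
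\[
\E|\wh\calF(X_{n+1})|=\E\,G(\wh\tau)+O(\delta),\qquad\E\,S(\wh\tau)=\alpha+O(\delta).
\]
On the closure of $J$, $G$ is a twice continuously differentiable function of $S$. Outside $J$, $|S-\alpha|$ is bounded away from zero. So there are constants $M_1,M_2$ such that, for all $t\in[0,1]$,
\[
|G(t)-G(\tau^\star)-M_1(S(t)-\alpha)|\le M_2(S(t)-\alpha)^2 .
\]
Put $t=\wh\tau$, take expectations, and apply Lemma~\ref{lem:error}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $X=(A,U)\in\{0,1\}\times[0,1]$, $f(X)=(A,1-A)$, $r(X,1)=U$ and $r(X,2)=U^2$. Under $P_y$, let $A\sim\mathrm{Ber}(\theta_y)$, and let $U$ be uniform and independent of $A$. For $\theta_1>\theta_2$, inverting the confusion matrix gives
\[
\sigma_P=\frac{\theta_1-\theta_2}{1+|\theta_1+\theta_2-1|}.
\]
The first model has $\theta_1=(1+\sigma)/2$, $\theta_2=(1-\sigma)/2$ and $q_1=1/2$. Put
\[
t:=\frac1{24}\min\Big\{1,\frac1{\sigma\sqrt\ell}\Big\},\qquad d:=\frac{2t\sigma}{1-2t}\le4t\sigma .
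\]
The second model is obtained by the first applicable change below.
\begin{itemize}
\item If $\ell=m$, set $q_1=1/2-t$. The mean of $A$ under $P_0$ moves from $1/2$ by $t\sigma$.
\item If $\ell=N_1$, set $q_1=1/2-t$ and increase $\theta_1$ by $d$. Then $P_0$ is unchanged.
\item If $\ell=N_2$, set $q_2=1/2-t$ and decrease $\theta_2$ by $d$. Again $P_0$ is unchanged.
\end{itemize}
Both models have $\sigma_P\ge\sigma$ and $q_{\min}\ge1/4$.

Condition on $Y_{n+1}=1$ and on $U_{n+1}$. The models then differ in at most $\ell+1$ observed Bernoulli variables, whose parameter starts in $[1/3,2/3]$ and moves by at most $4t\sigma$. Bounding each Kullback--Leibler divergence by the $\chi^2$ divergence, the total is at most $(\ell+1)\frac92(4t\sigma)^2\le1/4$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Let $\tau_1,\tau_2$ be the two oracle thresholds. When $U_{n+1}$ lies strictly between them, the oracles make opposite decisions about label $1$. The two conditional probabilities that $\calF$ disagrees with the oracle then sum to at least $1/2$. Hence, in one of the models, the probability in the theorem is at least $|\tau_1-\tau_2|/16$.

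Each threshold solves $q_1\tau+q_2\sqrt\tau=1-\alpha$, and so lies in $[(1-\alpha)^2,1-\alpha]$. On this interval the left side has slope at most $1/(1-\alpha)$. Therefore $|\tau_1-\tau_2|\ge(1-\alpha)(\sqrt{\tau_1}-\tau_1)\,t$. Since $\tau_1\in(0,1)$ depends only on $\alpha$, the theorem follows.
\end{proof}

\section{Smallest exact prediction sets}\label{app:smallest}

\subsection{Making a given set exact}

For a randomized set $\phi$ and a bounded function $g:\calX\to\Real$, define
\[
D(\phi,g):=\max_y|\alpha+P_yg-P_0g-P_y\phi_y| .
\]

\begin{lemma}\label{lem:stop}
Fix $\phi$, $g$ and $T\ge1$, and put $B:=1+2\|g\|_\infty$. From independent draws $X_{k,t}\sim P_k$, for $0\le k\le K$ and $1\le t\le T$, one can construct an exact procedure with exclusion probabilities $\widetilde\phi$ such that
\[
\E\sup_{x,y}|\widetilde\phi_y(x)-\phi_y(x)|\le\frac{D(\phi,g)+4B\sqrt{K/T}}{\beta}.
\]
\end{lemma}

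\begin{proof}
Let $\zeta_{y,t}:=\alpha+g(X_{y,t})-g(X_{0,t})-\phi_y(X_{y,t})$. Then $|\zeta_{y,t}|\le B$ and $|\E\zeta_{y,t}|\le D(\phi,g)$. For $0\le t\le T$ define
\[
\phi^{t}_y(x):=\Big(1-\frac tT\Big)\alpha+\frac tT\phi_y(x)+\frac1T\sum_{i\le t}\zeta_{y,i},\qquad W_t:=\max_y\Big|\sum_{i\le t}\zeta_{y,i}\Big| .
\]
Let $T_0$ be the first $t\ge0$ with $W_t+B>\beta(T-t-1)$. It is a stopping time, and $T_0\le T-1$. Set $\widetilde\phi:=\phi^{T_0}$.

We claim that $W_{T_0}\le\beta(T-T_0)$. This is clear if $T_0=0$. Otherwise the process did not stop at $T_0-1$, so $W_{T_0}\le W_{T_0-1}+B\le\beta(T-T_0)$. The claim shows that $\widetilde\phi$ takes values in $[0,1]$ and that $|\widetilde\phi_y(x)-\phi_y(x)|\le1-T_0/T$.

The process $\sum_yq_yP_y\phi_y^t$ starts at $\alpha$ and has increments
\[
\frac1T\sum_yq_y\big(P_y\phi_y-\phi_y(X_{y,t})+g(X_{y,t})-g(X_{0,t})\big).
\]
These are independent, and they have mean zero because $P_0=\sum_yq_yP_y$. Optional stopping gives $\E\sum_yq_yP_y\widetilde\phi_y=\alpha$, so the procedure is exact.

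The stopping rule gives $T-T_0\le(W_{T_0}+2B)/\beta$. Doob's inequality, applied to the $K$ centered partial sums, gives $\E\max_tW_t\le TD(\phi,g)+2B\sqrt{KT}$. Combining these bounds and dividing by $T$ completes the proof.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:smallest}(a)]
Fix $P_1,\dots,P_K$ and $q$. Let $\chi_y(x;x'_1,\dots,x'_m)$ be the probability that $y\notin\calF(x)$ given the unlabeled sample, averaged over the calibration features and the randomization. It does not depend on $q$. For $z\in\Real^K$, consider the signed measure $P^z:=\sum_kz_kP_k$ and the polynomial
\[
H(z):=\sum_yz_y\int\chi_y\,d\big(P_y\otimes(P^z)^{\otimes m}\big).
\]
Exactness says that $H=\alpha$ on $\Delta_K$. The simplex has nonempty interior in the hyperplane $\{\sum_yz_y=1\}$, so $H=\alpha$ on the whole hyperplane.

Let $\phi_y(x):=\int\chi_y(x;\cdot)\,dP_0^{\otimes m}$. If $P^z=P_0$, then $\sum_yz_y=1$, and so $\sum_yz_yP_y\phi_y=H(z)=\alpha$. Thus $\phi$ is balanced, and $\E|\calF(X_{n+1})|=L(\phi)\ge L^\star$.
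\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smallest}(b)]
We first show that each balanced $\phi$ has $D(\phi,g)=0$ for some bounded $g$. The subspace $\{(P_yg)_{y\in\calY}:g\text{ bounded}\}$ of $\Real^K$ has orthogonal complement $\{z:\sum_yz_yP_y=0\}$. For $z$ in this complement, applying balance to $q$ and to $q+z$ gives $\sum_yz_yP_y\phi_y=0$. Hence some bounded $g$ satisfies $P_yg=P_y\phi_y$ for all $y$. Then $P_0g=\sum_yq_yP_y\phi_y=\alpha$, so $D(\phi,g)=0$.

Fix a countable algebra that generates the Borel sets of $\calX$. List all pairs $(\phi^{(j)},g^{(j)})$, $j\ge1$, made of rational-valued simple functions on this algebra, with $\phi^{(j)}_y\in[0,1]$ and $g^{(1)}=0$. The list does not depend on the distributions, and it approximates every pair $(\phi,g)$ in $L^1(\sum_yP_y)$. The functional $\Phi(\phi,g):=L(\phi)+KD(\phi,g)/\beta$ is continuous in this norm. Writing $\Phi_j:=\Phi(\phi^{(j)},g^{(j)})$, we obtain $\inf_j\Phi_j\le L^\star$.

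We now define $\calF^\circ$. Let $T:=\lfloor\ell/2\rfloor$. If $T=0$, exclude each label with probability $\alpha$. Otherwise let $\wh\Phi_j$ be the plug-in estimate of $\Phi_j$ from the first $T$ points of each of the $K+1$ samples. Choose $\hat\jmath$ to minimize $\wh\Phi_j$ over
\[
J_T:=\{j\le T:\|g^{(j)}\|_\infty\le T^{1/4}\}.
\]
Apply Lemma~\ref{lem:stop} to the pair with index $\hat\jmath$, using the next $T$ points of each sample. This procedure is exact conditionally on the points used to select $\hat\jmath$, and hence exact. The lemma also gives
\[
\E|\calF^\circ(X_{n+1})|\le\E\,\Phi_{\hat\jmath}+O(T^{-1/4}).
\]
Each $\wh\Phi_j$ is a Lipschitz function of $3K+1$ sample means of variables bounded by $T^{1/4}$. Hoeffding's inequality and a union bound therefore give
\[
\E\max_{j\in J_T}|\wh\Phi_j-\Phi_j|=O\big(T^{-1/4}\sqrt{\ln(T+1)}\big).
\]
Every fixed $j$ eventually belongs to $J_T$, so $\limsup\E\,\Phi_{\hat\jmath}\le\inf_j\Phi_j\le L^\star$. Part (a) supplies the matching lower bound.
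\end{proof}

\section{Auxiliary results}\label{app:aux}

The following fact is classical~\citep{vovk}. Its notation was introduced in the proof of Theorem~\ref{thm:exact}.

\begin{lemma}\label{lem:uniform}
Under $\Prob_y$, conditionally on $\calG_y$, the p-value $\pi_y(X_{n+1})$ is uniform on $[0,1]$.
\end{lemma}

\begin{proof}
Given $\calG_y$, the test score is a uniform draw from the multiset of $N_y+1$ class-$y$ scores. Consider a value of multiplicity $k$ with $j$ scores strictly above it. It is drawn with probability $k/(N_y+1)$, and the p-value is then uniform on $[j/(N_y+1),(j+k)/(N_y+1)]$. These intervals tile $[0,1]$.
\end{proof}

We also use the following standard inequalities.
\begin{itemize}
\item \emph{Dvoretzky--Kiefer--Wolfowitz}~\citep{massart}: $\Prob(D_y>t)\le2\exp(-2N_yt^2)$, and hence $\E D_y^2\le1/N_y$.
\item \emph{Hoeffding}: the mean of $N$ independent variables in $[-B,B]$ exceeds its expectation by more than $t$ with probability at most $\exp(-Nt^2/(2B^2))$.
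\item \emph{Doob}: a square-integrable martingale $(M_t)$ satisfies $\E\max_{t\le T}M_t^2\le4\,\E M_T^2$.
\item \emph{Pinsker}: $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
\end{itemize}

\end{document}
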